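# What Untrusted Edge Nodes Are Worth: The Regret Frontier, up to Logarithms, of Private Collaborative Bandits with Finitely Many Contexts

Claude

*Autonomous unpublished manuscript*

***Abstract*—Edge nodes (ENs) that recommend content learn faster by sharing what they observe, but some of them may lie. We determine the resulting trade-off between gain and risk, up to logarithmic factors. There are $m$ ENs, each serving $T$ users, with $S$ contexts of comparable frequency, $K$ items and stochastic rewards. The ENs share a bulletin board and public coins, and a fixed unknown set of them is malicious. Let $R_h$ be the worst regret of an honest EN when at least $h$ ENs are honest. For every $\rho\ge\sqrt{\min(S,K)}$, an $\varepsilon$-differentially private algorithm attains**

$$R_h=\tilde O\Big(\sqrt T\Big[\rho+\sqrt{SK/h}+\tfrac1\rho\min\big\{K,\tfrac{K+m}{h}\big\}\Big]\Big)$$

**for all $h$ at once, provided that $T$ exceeds a polynomial in $S$, $K$ and $1/\varepsilon$. Every algorithm, private or not, is bounded below on $h\le m/2$ by one of these curves, capped at $T$. Consequently, over long horizons, the honest ENs can always learn as fast as if they knew each other if and only if $m\lesssim\min\{S^2,\max(S,K)\}$. The algorithm runs in polynomial time when $K\ge m$.**

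***Index Terms*—Edge computing, contextual bandits, differential privacy, trust, malicious majority, Pareto frontier.**

## I. Introduction

A recommender at the network edge has few users and a large catalog, so it has much to gain from the experience of other nodes. It cannot assume that they tell the truth. Zhou, Wang, Xu and Wu [1] model each edge node (EN) as a contextual bandit learner. Their ENs exchange privatized statistics through a trusted third party, which excludes ENs whose trust score falls below an adjustable level. The aim is to balance privacy, trust and accuracy. Their regret bounds do not involve the number of malicious ENs, however, so a basic question remains. What does a given level of trust gain when the others are honest, and what does it lose when they are not?

We answer this for $S$ contexts and $K$ items, which is the model of [1] at a fixed resolution of its context partition and cluster tree. Define

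$$f_h(\rho)=\rho+\sqrt{\frac{SK}{h}}+\frac{\phi_h}{\rho},\qquad \phi_h=\min\Big\{K,\frac{K+m}{h}\Big\},\qquad \rho\ge\sqrt{\min(S,K)}. \tag{1}$$

The middle term is the cost of learning when $h$ honest ENs know each other. The parameter $\rho$ measures what an EN spends on checking the others. The last term is the damage that escapes those checks.

The key is that the last term has no factor $S$. A harmful lie must spoil many contexts, or spoil a few of them badly. Either can be detected by relearning a small random sample of contexts at a suitable accuracy. Our contributions are as follows.

1) We attain regret $\tilde O(f_h(\rho)\sqrt T)$ without knowing $h$, however large the malicious majority. This holds with $\varepsilon$-differential privacy for constant $\varepsilon$ and $T\ge S^2/\min(S,K)$, and for every $\varepsilon\le1$ once $T\ge(SK)^6/\varepsilon^4$ (Theorems 1 and 2).
2) Up to logarithms and the trivial cap $T$, no algorithm improves on this family of curves on $h\le m/2$ (Theorem 3). In that range a single trust parameter describes every optimal design.
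3) For such horizons we obtain the minimax regret for known $h\le m/2$. If also $T\ge mSK$, we obtain the price of not knowing who is honest (Corollaries 1 and 2). With one context this price is at least about $m^{1/4}$. With $m\le\min(S^2,K)$ it is polylogarithmic.

These results assume contexts of comparable frequency, a malicious set fixed in advance, a bulletin board and public coins. When $K<m$, one subroutine may take exponential time.

Section II reviews earlier work and Section III gives the model. Sections IV and V present the algorithms and their analysis. Section VI proves the lower bounds, and Section VII concludes.

## II. Related Works

The closest work is by Kwon, Efroni, Caramanis and Mannor [2]. They learn a near-optimal policy for $S$ contexts and $K$ actions, given $\tilde\Omega(SK)$ agents of which a fraction below $1/3$ is malicious. They discovered that each agent needs a number of samples proportional to $\min(S,K)$. The constraint on $\rho$ in (1) is their barrier, and step (c) of our lower bound adapts their attack. Their algorithm is efficient and allows any context distribution. It does not address cumulative regret, a malicious majority, adaptation to the number of honest agents, or privacy. Mitra *et al.* [3] treat linear bandits with a malicious minority. Dubey and Pentland [4] study private and Byzantine-proof bandits without contexts.

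For a *malicious majority*, Awerbuch and Kleinberg [5] introduced collaborative bandits without contexts. Vial, Shakkottai and Srikant [6] block agents whose recommendations fail, and Augustine *et al.* [7] use blacklists to share the work of reading a trusted array. Our Relay algorithm also verifies claims and discards liars. Its new difficulty is that an EN cannot choose its contexts, so liars can exhaust its capacity to verify claims in one of them. Christiano [8] handles arbitrary honest subsets under full information with multiplicative weights, which inspired our Pool algorithm. Ghasemi and Crowley [9] learn whom to trust from sparse ground-truth audits.

Product-form trade-offs between regrets in different environments appear in Lattimore [10]. We also borrow coverage of surviving policies [11], logarithmically smoothed estimates [12], a baseline that limits exploration [13], and agreement by random rounding [14]. To our knowledge the frontier (1), the audit that attains it and the threshold in Corollary 2 are new. No theorem of [1] is used.

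## III. Problem Formulation

### A. System Model

There are $m\ge2$ ENs, $S$ contexts, $K\ge2$ items and $T\ge S$ rounds. In each round every honest EN receives a user with context $s$, recommends an item $k$, and observes a reward in $[0,1]$. The reward is drawn independently from a law that depends only on $(s,k)$ and has mean $\mu(s,k)$.

Contexts are independent. Their laws may vary across ENs and rounds, but each context always has probability in $[1/(\kappa S),\kappa/S]$ for a known constant $\kappa$.

### B. System Workflow

Between rounds the ENs may post on an authenticated bulletin board, in index order. They may also read fresh public coins. These two services are all that we require of the third party, which never sees raw data. A missing or malformed post is replaced by a fixed default.

### C. Attack Model

An unknown set $H$ of ENs is honest. The others collude, know $\mu$ and $H$, read the board and post arbitrarily. They do not see future public coins, or the unposted data and coins of honest ENs.

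A user's record consists of a context and a potential reward for each item. An algorithm is *$\varepsilon$-private*, for $0<\varepsilon\le1$, if the following holds whatever the other ENs do. Changing one record at an honest EN changes the joint law of all posts, and of all recommendations to other users, by a factor of at most $e^\varepsilon$. This is joint differential privacy [15], extended to cover the messages.

### D. Performance Metric

Let $\mu^*(s)=\max_k\mu(s,k)$. The regret of an EN is $\mathbb E\sum_t(\mu^*(s_t)-\mu(s_t,k_t))$. We write $R_h$ for its supremum over instances, sets with $|H|\ge h$, malicious strategies and ENs in $H$.

Let $L=\lceil C_0\ln(mSKT/\varepsilon)\rceil$ for a large constant $C_0$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide fixed powers of $L$. An event holds *w.h.p.* if it fails with probability $e^{-\Omega(L)}$. We intersect only polynomially many such events, so failures add at most $1$ to the regret.

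## IV. Proposed Algorithm

This section builds an algorithm for a given value of $h$. Section V removes the need to know it.

### A. Differentially Private Framework

A *table* assigns an item to each context. A *policy* $p$ assigns a distribution $p(s,\cdot)$ on items to each context.

Time is divided into *slots* of $\lceil\kappa SL\rceil$ rounds. In each slot an EN chooses a policy, draws $k_s\sim p(s,\cdot)$ independently for each $s$, and serves $k_s$ to all users with context $s$. Let $r_s$ be the reward of the first such user, or $0$ if there is none. The EN retains only bits $Y_s\sim\mathrm{Bernoulli}(\frac12+\varepsilon r_s/8)$.

*Lemma 1:* Any algorithm that uses the data only through these bits is $\varepsilon$-private.

*Proof:* One record affects at most two values $r_s$, both in one slot. The law of each affected bit changes by a factor of at most $(1-\varepsilon/4)^{-1}\le e^{\varepsilon/2}$. Posts and tables are post-processings of the bits. A recommendation depends only on the table and that user's context. ∎

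W.h.p. every context occurs in every slot. By coupling, we may therefore work in the *slot model*, where the bits are independent given the items and have means $\nu(s,k)=\frac12+\varepsilon\mu(s,k)/8$. Until Theorem 2 we use only that $\nu\in[0,1]$.

Let $\nu^*(s)=\max_k\nu(s,k)$. The *loss* of a policy on a set $U$ of contexts is

$$g_U(p)=\sum_{s\in U}\Big(\nu^*(s)-\sum_kp(s,k)\nu(s,k)\Big).$$

We write $g$ for the loss on all contexts. A slot contributes $\tilde O(g(p)/\varepsilon)$ to the regret.

The learners below act on a *block* $U$ of at most $b$ contexts. Learners on disjoint blocks run in the same slots and see independent noise.

### B. Algorithm Description of Follow and Pool

Let $w$ be a distribution on tables over $U$ whose support uses at most $K'$ items in each context. Set $Q=2LbK'$ and $\alpha=e^{-L/2}$. A policy $p$ *covers* a table $a$ if $\sum_{s\in U}1/p(s,a_s)\le Q$.

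**Algorithm 1: Refine.** The input is $w$ and the data from $N$ slots of a policy $p$.

1. Put $\xi=\sqrt{LQ/N}$ and $\eta=\sqrt{L/(NQ)}$. With $0/0=0$, define
$$\hat V(a)=\frac1{\eta N}\sum_{t\le N}\sum_{s\in U}\ln\Big(1+\frac{\eta Y_{t,s}\mathbf 1[k_{t,s}=a_s]}{p(s,a_s)}\Big).$$
2. Let $x$ be the largest number with $w(\hat V\ge x)\ge\alpha$. Put $A_0=\{\hat V\ge x-3\xi\}$.
3. While $w(A_i)\ge\alpha$, let $p_i$ be the marginals of $w(\cdot\mid A_i)$, and put $A_{i+1}=\{a\in A_i:\sum_s1/p_i(s,a_s)>2bK'\}$. Let $J$ be the first index with $w(A_J)<\alpha$.
4. Return $p'=\frac1J\sum_{i<J}p_i$ and the set $E=\{\hat V>x\}\cup A_J$.

*Lemma 2:* Always $w(E)<2\alpha$. Let $a^\circ$ be a table of least loss in the support of $w$. Suppose that $p$ covers $a^\circ$, and that the data are independent of $w$ given $p$. Then w.h.p. either $a^\circ\in E$, or $p'$ covers $a^\circ$ and $g_U(p')\le g_U(a^\circ)+7\xi$.

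*Proof:* The first claim is immediate. Under $w(\cdot\mid A_i)$, the sum $\sum_s1/p_i(s,a_s)$ has mean at most $bK'$. So $w(A_{i+1})\le w(A_i)/2$, and $1\le J\le L$.

Put $V(a)=\sum_{s\in U}\nu(s,a_s)$. Each logarithm in step 1 has the form $\ln(1+z)$ with $z\ge0$. Here $\mathbb E(1+z)\le e^{\eta\nu(s,a_s)}$. If $p(s,a_s)>0$, then also

$$\mathbb E(1+z)^{-1}\le\mathbb E(1-z+z^2)\le e^{-\eta\nu(s,a_s)+\eta^2/p(s,a_s)}.$$

By Markov's inequality, each table lies in $O=\{\hat V>V+\xi\}$ with probability at most $\alpha^2$, and $\hat V(a^\circ)\ge V(a^\circ)-2\xi$ w.h.p. A further application gives $w(O)\le\alpha^{3/2}$ w.h.p.

Some table in the support therefore has $\hat V\ge x$ and lies outside $O$. Hence $x\le V(a^\circ)+\xi$, and $a^\circ\in A_0$.

Suppose $a^\circ\notin E$. Then $a^\circ\in A_i\setminus A_{i+1}$ for some $i<J$, so $p'$ covers it. Also $x\ge V(a^\circ)-2\xi$, so every table in $A_0\setminus O$ has $V\ge V(a^\circ)-6\xi$. Finally, $w(O\mid A_i)\le\sqrt\alpha$ for $i<J$, and $b\sqrt\alpha\le\xi$. ∎

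Both of the next learners use epochs of $N=1,2,4,\dots$ slots. They replace $p$ by $p'$ after each epoch.

**Follow** is run by one EN on a list of $M\le2Lm$ tables. It takes $w$ uniform on the list and $K'=\min(K,M)$. It starts with $p$ uniform on the listed items of each context.

*Lemma 3:* Let $a^\circ$ be the best listed table. W.h.p., for all $t\le n$, the first $t$ slots of Follow have total loss at most $t\,g_U(a^\circ)+\tilde O(\sqrt{K'bn}+b)$.

*Proof:* The initial policy covers $a^\circ$. Since $2\alpha<1/M$, we never have $a^\circ\in E$. Apply Lemma 2 to each epoch and sum. ∎

**Pool** is collaborative. It keeps a public distribution $w$, initially uniform on all tables over $U$, and takes $K'=K$. Each participant starts with the uniform policy.

After each epoch the ENs take turns. Each applies Refine to its own data and the current $w$, and posts $E$. Whenever a posted set has $w(E)<2\alpha$, the weights in $E$ are multiplied by $1/(m\alpha)$ and $w$ is renormalized. Other posts are ignored.

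*Lemma 4:* Suppose that at least $h$ honest ENs participate and $b\le2h$. Then w.h.p. at least $h/2$ of them have total loss $\tilde O(\sqrt{Kbn}+b)$ over $n$ slots.

*Proof:* Fix an optimal table $a^\circ$. Its initial mass is at least $K^{-b}$. Each update multiplies the total mass by at most $1+2/m$ before renormalization. So the number of accepted sets containing $a^\circ$, over all epochs, is at most

$$\frac{b\ln K+2\log_2(2n)}{L/2-\ln m}\le\frac h2 .$$

The distribution that an EN uses is determined before it posts anything about its new data on $U$. Hence Lemma 2 applies to it in every epoch, until it first posts a set containing $a^\circ$. At least $h/2$ honest participants never do so. Summing over epochs bounds their loss. ∎

### C. Algorithm Description of Relay

Pool pays for all $K$ items at every EN. Relay divides the items among the ENs and spreads their discoveries.

A *claim* $(k,x)$ in context $s$ asserts that $\nu(s,k)\ge x$, where $x\le1$. Each EN keeps one claim $(k_s,x_s)$ per context, called its *certificate*, with $x_s=0$ initially. It plays $k_s$ whenever it is not testing in context $s$.

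A *test* of $(k,x)$ at accuracy $\delta\le1$ plays $k$ for up to $N_\delta=\lceil L/\delta^2\rceil$ slots. It fails as soon as $\sum_i(x-Y_i)>\delta N_\delta$. Otherwise it passes, and $(k,\bar Y-\delta)$ replaces the certificate if its value is larger. Here $\bar Y$ is the mean of the observed bits.

By the maximal Hoeffding inequality, w.h.p. all partial sums of $Y_i-\nu(s,k)$ are at most $\delta N_\delta$ in absolute value. On this event:

- **(T1)** True claims pass, and all certificates are true.
- **(T2)** After a pass, $\nu(s,k)\ge x-2\delta$ and $x_s\ge\max\{x,\nu(s,k)\}-2\delta$.
- **(T3)** A test lasting $j$ slots satisfies $j(x-\nu(s,k))=O(L/\delta)$.

The next procedure is run by one EN, after every EN has posted its list of certificates. It has a capacity parameter $\ell\ge L$. Put $D=\lceil Lm/h\rceil$ and $I=\lceil\log_2b\rceil$.

A *sample* consists of $D$ posted lists, drawn independently and uniformly. For each step $i\in\{0,\dots,I\}$, every claim of every member is *marked* independently with probability $2^{i-I}$. Given thresholds $\lambda_i(s)$, running *step $i$* on a sample means testing all marked claims of surviving members whose values exceed $\lambda_i(s)$. Members that fail a test are then discarded.

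**Algorithm 2: Merge.**

1. Set $\lambda_{-1}(s)=x_s+2\delta$ and $Z=\emptyset$.
2. For $i=0,\dots,I$, draw a fresh sample and run steps $0,\dots,i-1$ on it. Call a claim *eligible* at step $i$ if its member has survived, it is marked for step $i$, and its value exceeds $\lambda_{i-1}(s)$.
   - In each context with at least $\ell$ eligible claims, test the $\ell$ largest. Let $\lambda_i(s)$ be the smallest of their values. If all $\ell$ fail, add $s$ to $Z$.
   - In the other contexts, put $\lambda_i(s)=\lambda_{i-1}(s)$.
3. Draw a fresh *final sample* and run steps $0,\dots,I$ on it.

Every step is allotted time for $4\ell$ tests in each context.

*Lemma 5:* W.h.p. the following hold.

(a) The allotted time suffices.

(b) Only $\tilde O(D)$ tests fail, and $|Z|=\tilde O(D/\ell)$.

(c) For $s\notin Z$, the EN ends with $x_s\ge x-2\delta$ for every claim $(k,x)$ in context $s$ made by an honest member of the final sample.

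*Proof:* We analyze the procedure without time limits, drawing the outcome of every potential test in advance. Condition on $\lambda_{-1},\dots,\lambda_{i-1}$. The members of sample $i$ and of all later samples, with their marks and outcomes, are then i.i.d.

(a) Fix $s$. Give a member the value of its claim in $s$ as a *score* if that claim is eligible at step $i$, and $-\infty$ otherwise. Let $\lambda^\circ$ be the least $\lambda\ge\lambda_{i-1}(s)$ with $D\Pr(\text{score}>\lambda)\le2\ell$.

If $\lambda^\circ>\lambda_{i-1}(s)$, then $D\Pr(\text{score}\ge\lambda^\circ)>2\ell$. In either case a Chernoff bound gives $\lambda_i(s)\ge\lambda^\circ$ w.h.p. By another Chernoff bound, each later sample has at most $4\ell$ scores above $\lambda^\circ$.

(b) Let $X$ count the claims of a member that are eligible at step $i$ and whose tests would fail. Given its list, let $F$ be the sum of the failure probabilities of its claims above $\lambda_{i-1}$.

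For $i\ge1$ put $y=2^{i-1-I}F$. The member survives step $i-1$ with probability at most $e^{-y}$. Given survival, $X$ is a sum of independent indicators with total mean $2y$. Therefore

$$\mathbb E(3/2)^X\le1+e^{-y}e^{y}=2 .$$

For $i=0$ the total mean is at most $1$, and the same bound holds. So the sum of $X$ over a sample exceeds $3D$ with probability at most $(16/27)^D$. There are $O(L^2)$ pairs of a sample and a step, and each element of $Z$ accounts for $\ell$ failures.

(c) By (T1), honest members survive. At step $I$ all their claims above $\lambda_I(s)$ are tested and pass, so (T2) covers those claims. For the remaining claims it suffices that $x_s\ge\lambda_I(s)-2\delta$. This is clear if the threshold never rose. Otherwise, since $s\notin Z$, a claim of value at least $\lambda_I(s)$ passed when it last rose. ∎

The set $Z$ is fixed before the final sample is drawn. This prevents the adversary from obstructing an EN only when it is about to hear a rare discovery.

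**Relay** uses $c=b(1+K/h)+m/h$ and phases $N=1,2,4,\dots$. Put $\delta_N=\sqrt{c/(bN)}$. For each dyadic $\delta\in[\delta_N,1]$, phase $N$ performs the following *sweep*.

1. In each context, test $\lceil LK/h\rceil$ uniformly random items against the current certificate value.
2. Repeat $J=\lceil\log_{5/4}m\rceil+1$ times: post the certificates, then run Merge with $\ell=\lceil LN\delta^2\rceil$.

Since $N\delta^2\ge1+K/h$, a phase takes $\tilde O(N)$ slots. We pad it to at least $N$ slots.

*Lemma 6:* Suppose that at least $h$ honest ENs participate. Then w.h.p. at least $h$ of them have total loss $\tilde O(\sqrt{cbn}+b)$ over $n$ slots.

*Proof:* Fix $h$ honest participants and one sweep. Let $y_s=\nu^*(s)-x_s$. An EN is a *holder* of $s$ after $j$ merges if its $y_s\le2(j+1)\delta$. W.h.p. some participant draws an optimal item in step 1, so every context starts with a holder.

Call $s$ *jammed* in a merge if it belongs to $Z$ for more than $h/4$ of the $h$ ENs. By Lemma 5(b), only $\tilde O(D/\ell)$ contexts are ever jammed in the sweep.

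Consider another context, with $X<h/2$ holders before some merge. At least $h/4$ non-holders have $s\notin Z$. Their final samples are independent, and each misses all holders with probability at most $e^{-LX/h}$. The probability that at most $X/4$ of them sample a holder is thus at most $m^{X/4}e^{-LX/8}$.

By Lemma 5(c), the number of holders grows by a factor $5/4$ per merge until it reaches $h/2$. In the last merge, every EN with $s\notin Z$ then becomes a holder w.h.p. Hence each of the $h$ ENs has

$$\#\{s:y_s>2(J+1)\delta\}=\tilde O(D/\ell)=\tilde O(b\,\delta_N^2/\delta^2).$$

Summing over dyadic $\delta$ gives $\sum_sy_s=\tilde O(b\delta_N)$ after phase $N$. This is trivial if $\delta_N>1$.

Now consider the loss in phase $N$, with $y_s$ measured at its start. Playing a certificate costs at most $y_s$ per slot. So does a passing test in Merge, by (T2) and the choice of $\lambda_{-1}$. By (T3), any other test costs $y_s$ per slot plus $O(L/\delta_N)$. There are $\tilde O(c)$ such tests, by step 1 and Lemma 5(b).

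The phase therefore costs $\tilde O(Nb\delta_N+c/\delta_N)=\tilde O(\sqrt{cbN})$. Sum over phases. ∎

### D. Trust Mechanism Design

Lemmas 4 and 6 promise nothing if too few ENs are honest. We therefore run them under a guard that uses only the EN's own data.

A *design for $h$* is one of two choices:

- Pool with block size $b\le h$, and $c=K$;
- Relay with any block size $b$, and $c=b(1+K/h)+m/h$.

The learner is run with parameter $\lceil h/2\rceil$. Put $M=\lceil Lm/h\rceil$, so that $\min(K,M)\le2Lc$. Choose $\Lambda=L^{O(1)}$ with $\Lambda\ge L$ such that the $\tilde O$ terms in Lemmas 3, 4 and 6 are at most $\Lambda(\sqrt{cbn}+b)$. For a tolerance $\gamma\le b$, set

$$n=\Big\lceil\frac{4\Lambda^2cb}{\gamma^2}+\frac{2\Lambda b}{\gamma}\Big\rceil,\qquad\text{so that}\qquad \Lambda(\sqrt{cbn}+b)\le n\gamma\le\frac{4\Lambda^2cb}{\gamma}+3\Lambda b. \tag{2}$$

Each EN holds an *incumbent* policy $\pi$. A *guarded run* alternates $n$ slots of a learner with $n$ slots of $\pi$. After each pair of slots, let $W$ be the sum of the bits on $U$ in the incumbent's slots minus the sum in the learner's slots. If $W>2n\gamma$, the EN *quits* and plays $\pi$ for the rest of the run.

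**Algorithm 3: Improve$(U,\gamma)$.** A set of ENs, fixed at the start, is *active*. If $\gamma>b$, nothing is done and no EN wins.

1. Active ENs make a guarded run of the design's learner. Those that do not quit post the average of the learner's $n$ policies. All other ENs post their incumbents.
2. Each active EN lists $M$ tables. It obtains each by choosing a uniformly random EN and sampling from that EN's posted policy. It makes a guarded run of Follow on this list.
3. The EN *wins* if it does not quit this run and ends with $W\le-2n\gamma$. Its result $\pi'$ is the average policy of Follow if it wins, and $\pi$ otherwise.

*Lemma 7:* W.h.p. the following hold for every honest active EN.

(a) Its loss on $U$ during the call is at most $4n\,g_U(\pi)+8n\gamma$.

(b) If it wins, then $g_U(\pi')\le g_U(\pi)-\gamma$.

(c) If $|H|\ge h$, then $g_U(\pi')\le6\gamma+2\bar g_U$. Here $\bar g_U$ is the mean loss of the incumbents of the inactive honest ENs, or $0$ if there are none.

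*Proof:* Assume $\gamma\le b$, the other case being trivial. Let $p_t$ be the learner's policies. By Azuma's inequality and (2), w.h.p. $W$ always lies within $n\gamma$ of the running sum $\sum_t(g_U(p_t)-g_U(\pi))$. That sum therefore never exceeds $3n\gamma+b\le4n\gamma$, which gives (a). A win forces it to be at most $-n\gamma$, which gives (b).

An EN can quit only after the learner's total loss has exceeded $n\gamma$. Such quitting does not affect Lemmas 4 and 6. In Relay it does not occur among the $h$ chosen ENs. In Pool it occurs only after the EN has posted a set containing the optimal table.

For (c), suppose first that at least $h/2$ honest ENs are active. Then at least $h/4$ of them post a policy of loss at most $\gamma$. By Markov's inequality, each listed table has loss at most $2\gamma$ with probability at least $h/(8m)$.

Otherwise more than $h/2$ honest ENs are inactive. Each listed table then has loss at most $2\bar g_U$ with probability at least $h/(4m)$. In both cases, w.h.p. the best listed table satisfies $g_U(a^\circ)\le2\gamma+2\bar g_U$.

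If $g_U(\pi)\le g_U(a^\circ)+4\gamma$, then (c) follows from (b). Otherwise, by Lemma 3, the running sum after $t$ pairs is at most $n\gamma-4t\gamma$. The EN does not quit, it wins, and $g_U(\pi')\le g_U(a^\circ)+\gamma$. ∎

Parts (a) and (b) hold even if every other EN is malicious.

## V. Proposed Adaptive Algorithm

Fix $\rho\ge\sqrt{\min(S,K)}$ and write $f_h=f_h(\rho)$. This is nonincreasing in $h$, and $f_{h'}\le(h/h')f_h$ for $h'\le h$.

*Lemma 8:* For every $h\le m$ there is a design for $h$, and a partition of the contexts into $B$ blocks of size at most $b$, such that

$$bB\le2S,\qquad c\le6\rho f_h,\qquad cB\le12f_h^2. \tag{3}$$

If $K\ge m$, the design uses Relay.

*Proof:* We take $b\le S$ and $B=\lceil S/b\rceil$, which gives the first bound.

Suppose $K<m$ and $K\le\max(S,m/h)$. Use Pool with $b=\min(h,S)$. Either $K\le\rho^2$ or $K=\phi_h$, so $c=K\le\rho f_h$. Also $cB\le SK/h+K\le2f_h^2$.

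Otherwise use Relay with $b=\lceil S\rho/f_h\rceil$. Now $m/h\le K$, so $(K+m)/h\le2\phi_h\le2\rho f_h$. Hence

$$\frac{bK}h+\frac mh\le\frac{SK}{h}\cdot\frac{\rho}{f_h}+\frac{K+m}h\le3\rho f_h .$$

If $K\ge m$, then $b\le bK/h$. If not, then $K>S$ and $b\le S\le\rho^2$. Thus $c\le6\rho f_h$. Finally, $B\le2f_h/\rho$. ∎

**Algorithm 4: Audit and Repair.** Start with any incumbent. In epoch $N=1,2,4,\dots$, define

$$\Gamma_j=(6L)^j\big(f_m\sqrt{S/N}+S/N\big),\qquad h_j=\min\{h:f_h\sqrt{S/N}\le\Gamma_j\}.$$

For $j=0,1,\dots$, up to the first level with $h_j=1$, take the design of Lemma 8 for $h_j$ and do the following.

1. *Audit.* Let $q=1,2,4,\dots$, up to the first power of two above $2B$. For each $q$, the public coins draw $qL$ blocks independently and uniformly. All ENs run Improve$(U,q\Gamma_j/B)$ on the distinct drawn blocks in parallel, and leave their incumbents unchanged. An EN is *alarmed* if, for some $q$, it wins on at least $L$ of the draws, counted with multiplicity.
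2. *Repair.* Run Improve$(U,\Gamma_j/B)$ on all blocks in parallel, with the alarmed ENs active. They adopt the results as their incumbents.

Outside these calls an EN plays its incumbent. Each epoch is padded to at least $N$ slots.

### A. Privacy and Regret Bound Analysis

*Theorem 1:* For every $\rho\ge\sqrt{\min(S,K)}$, Algorithm 4 is $\varepsilon$-private and satisfies, for all $1\le h\le m$,

$$R_h=\tilde O\big((f_h(\rho)\sqrt T+S)/\varepsilon\big).$$

It runs in polynomial time if $K\ge m$.

*Proof:* Privacy follows from Lemma 1. Only Pool can take superpolynomial time. We show that w.h.p., over $n_0$ slots, each honest EN has total loss

$$\tilde O\big(f_{|H|}\sqrt{Sn_0}+S\big). \tag{4}$$

This suffices, because $n_0\le T/S$. Fix an epoch $N$ and a level $j$, and write $\Gamma=\Gamma_j$.

*Cost.* We have $\Gamma\ge f_{h_j}\sqrt{S/N}$ and $\Gamma\ge S/N$. With (2) and (3), this shows that each call takes $\tilde O(N)$ slots. There are $O(L)$ levels, so the epoch also takes $\tilde O(N)$ slots.

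By Lemma 7(a), the cost of a call beyond that of the incumbent is at most $8n\gamma$ per block. For a repair this totals $\tilde O(N\Gamma)$. An audit at scale $q$ involves at most $\min(qL,B)$ blocks, so its extra cost is

$$\tilde O\Big(q\cdot\frac{cbB}{q\Gamma}+bB\Big)=\tilde O\Big(\frac{cS}{\Gamma}+S\Big)=\tilde O\big(\rho\sqrt{SN}+S\big).$$

This last bound does not depend on the level.

*No false alarms.* Suppose $g(\pi)\le\Gamma/2$. By Lemma 7(b), the EN can win at scale $q$ only on blocks with $g_U(\pi)\ge q\Gamma/B$. There are at most $B/(2q)$ of these. The incumbent was fixed before the draws, so the expected number of draws among them is at most $L/2$. W.h.p. the EN is not alarmed.

*No missed alarms.* Suppose $h_j\le|H|$. All ENs are active in an audit, so by Lemma 7(c) an EN wins on every drawn block with $g_U(\pi)>6q\Gamma/B$. If for some $q$ there are at least $2B/q$ such blocks, it is alarmed w.h.p.

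Otherwise there are fewer than $2B/q$ for every $q$, and none for the last $q$. Grouping the blocks by loss gives

$$g(\pi)\le6\Gamma+\sum_q\frac{2B}{q}\cdot\frac{12q\Gamma}{B}\le L\Gamma .$$

So every honest EN that is not alarmed has loss at most $L\Gamma$. Summing Lemma 7(c) over the blocks, every alarmed honest EN leaves the repair with loss at most $6\Gamma+2L\Gamma\le3L\Gamma$.

*Conclusion.* Let $j^*$ be the first level with $h_j\le|H|$. By its minimality,

$$\Gamma_{j^*}\le6L\big(f_{|H|}\sqrt{S/N}+S/N\big).$$

After this level, all honest incumbents have loss at most $3L\Gamma_{j^*}=\Gamma_{j^*+1}/2$. No honest EN is alarmed again in the epoch, so repairs cost $\tilde O(N\Gamma_{j^*})$ in total.

Incumbents never get worse, by Lemma 7(b). Their loss during the epoch is thus $\tilde O(f_{|H|}\sqrt{S/N}+S/N)$ per slot, by the previous epoch, or trivially if $N=1$. Since $\rho\le f_{|H|}$, the epoch costs $\tilde O(f_{|H|}\sqrt{SN}+S)$. Summing over epochs proves (4). ∎

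Adaptation to the number of honest ENs also lets us remove the factor $1/\varepsilon$.

*Theorem 2:* For every $\rho\ge\sqrt{\min(S,K)}$ there is an $\varepsilon$-private algorithm, polynomial-time if $K\ge m$, such that for all $1\le h\le m$,

$$R_h=\tilde O\big(f_h(\rho)\sqrt T+(SK)^3/\varepsilon^2\big).$$

*Proof:* Put $d=\lceil\varepsilon^{-2}\rceil$ and use slots of $\lceil2\kappa SdL\rceil$ rounds. W.h.p. each context occurs at least $d$ times in every slot, and we again couple to this case.

Retain only $\tilde Y_s$, defined as the sum of the first $d$ rewards in context $s$, plus Laplace noise of scale $2/\varepsilon$, all divided by $d$. One record changes at most two sums, each by at most $1$, so privacy holds as in Lemma 1. The variable $\tilde Y_s$ has mean $\mu(s,k_s)$ and subexponential noise of scale $O(\varepsilon)$. W.h.p. it lies within $2L\varepsilon$ of its mean.

Each EN first estimates every $\mu(s,k)$ on its own, to within $\zeta=\varepsilon/(16SK)$. This takes $\tilde O((SK)^3/\varepsilon^2)$ rounds.

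The public coins then choose $z_1,\dots,z_L$ uniformly in $[0,\varepsilon)$. The *type* of an EN is the first $i$ for which all its estimates are farther than $\zeta$ from the grid $z_i+\varepsilon\mathbb Z$, or $1$ if there is no such $i$. Each grid stays farther than $2\zeta$ from all true means with probability at least $3/4$. So w.h.p. every honest EN finds such an $i$, and knows the cell of that grid containing each true mean.

Fix a type. Let $\beta_s$ be the largest grid point not exceeding $\mu^*(s)$. Call $k$ *good* for $s$ if $\mu(s,k)\ge\beta_s$. ENs of this type run Algorithm 4 on the means

$$\nu(s,k)=\frac12+\frac{(\mu(s,k)-\beta_s)_+}{6L\varepsilon}.$$

They produce the required bits as follows.

- If a good item is requested, they serve it and draw a bit with mean $\frac12+(\tilde Y_s-\beta_s)/(6L\varepsilon)$, clipped to $[0,1]$. Clipping changes the expectation by $e^{-\Omega(L)}$, which a coupling absorbs.
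- If another item is requested, they serve a good item and draw a fair bit.

In both cases the true gap is at most $6L\varepsilon$ times the gap under $\nu$. A slot thus contributes $\tilde O(g/\varepsilon)$ to the regret, and there are at most $T\varepsilon^2/S$ slots.

Regard ENs of other types as malicious. Let $h_v$ be the number of honest ENs with the type of EN $v$. By (4), the further regret of $v$ is $\tilde O(f_{h_v}\sqrt T+S/\varepsilon^2)$.

The types of honest ENs are exchangeable, and $\sum_{v\in H}1/h_v\le L$. Therefore $\mathbb Ef_{h_v}\le f_{|H|}\,|H|\,\mathbb E[1/h_v]\le Lf_{|H|}$. ∎

*Remark 1:* Suppose that contexts have a common density on $[0,1]^{d_c}$, bounded above and below, and that rewards are Lipschitz in contexts and in items from $[0,1]^{d_i}$. Discretizing at resolution $r$ gives Theorems 1 and 2 with $S\asymp r^{-d_c}$, $K\asymp r^{-d_i}$ and an additional $O(rT)$. We claim optimality only for the finite model.

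## VI. Lower Bounds and the Frontier

*Theorem 3:* Let contexts be uniform and rewards Bernoulli. For every algorithm, private or not, and with any form of communication between rounds, there is $\rho\ge\sqrt{\min(S,K)}$ such that

$$R_h=\tilde\Omega\big(\min\{T,f_h(\rho)\sqrt T\}\big)\qquad\text{for all }1\le h\le m/2 .$$

*Proof:* Take $\varepsilon=1$ in the definition of $L$. Put $R_*=R_{\lfloor m/2\rfloor}$ and $\sigma=\min(S,K)$, and note that $R_h\ge R_*$. We prove:

- (a) $R_h=\Omega(\min\{T,\sqrt{SKT/h}\})$;
- (b) $R_h=\Omega(\min\{T,T\phi_h/R_*\})$;
- (c) $R_*=\tilde\Omega(\sqrt{\sigma T})$.

The theorem follows with $\rho=\max\{R_*/\sqrt T,\sqrt\sigma\}$. We use that the divergence from $\mathrm{Bernoulli}(\frac12)$ to $\mathrm{Bernoulli}(\frac12+x)$ is at most $4x^2$ for $x\le\frac14$.

*(a) Learning.* This is the standard argument of [16]. Let $h$ ENs be honest and the rest silent. Take $\mu(s,k)=\frac12+\Delta\mathbf 1[k=\theta_s]$ with $\theta$ uniform in $[K]^S$. View each decision as a table chosen before the context arrives.

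Remove the bonus in one context $s$. Then an expected fraction $1/K$ of the $hT$ tables choose $\theta_s$ there. The divergence from this law to the original one is at most $4\Delta^2hT/(SK)$.

Take $\Delta=\frac18\min\{1,\sqrt{SK/(hT)}\}$. By Pinsker's inequality, the expected fraction under the original law is at most $3/4$. This holds for every $s$, so the average regret is at least $\Delta T/4$.

*(b) Gain against risk.* Let $\Delta\le1/8$. Under $\mu_1$, item $1$ has mean $\frac12+\Delta$ and all other items have mean $\frac12$, in every context. For $k\ge2$, the instance $\mu_k$ raises item $k$ to $\frac12+2\Delta$.

Suppose that EN $v$ is honest in a scenario with $\mu_1$ and in one with $\mu_k$, and that the two runs have divergence at most $1/2$. Apply Pinsker's inequality to the fraction of rounds in which $v$ plays item $1$. Its two regrets sum to at least $\Delta T/2$.

We give two constructions. In both, malicious ENs run the honest program on simulated users.

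First, let all ENs be honest under $\mu_1$, and fix a group of $h$ ENs containing $v$. Put $J=(K-1)/h$. The group plays some item $k\ge2$ at most $R_*/(\Delta J)$ times in expectation. In the second scenario, the group is honest under $\mu_k$ and everyone else simulates $\mu_1$.

Second, put $J=\min\{K-1,\lfloor m/(2h)\rfloor\}$. Take disjoint malicious groups $G_2,\dots,G_{J+1}$ of size $h$, where $G_k$ simulates $\mu_k$. The other ENs, at least $m/2$ of them and including $v$, are honest under $\mu_1$. Then $v$ plays some $k\in\{2,\dots,J+1\}$ at most $R_*/(\Delta J)$ times in expectation. In the second scenario, $G_k\cup\{v\}$ is honest under $\mu_k$ and everyone else simulates the instance that it used before.

In each construction the divergence is at most $16\Delta R_*/J$. Taking $\Delta=\min\{1/8,J/(32R_*)\}$ gives $2R_h\ge R_h+R_*\ge\Delta T/2$. The larger of the two values of $J$ is at least $\phi_h/6$, which proves (b).

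*(c) Cancellation.* If $\sigma<10L^2$, apply (b) with $h=\lfloor m/2\rfloor$. Otherwise use the instances from (a), with a new value of $\Delta$.

Let $P_0$ be the law in which $\theta$ is uniform and every EN runs the honest program on fair-coin rewards. Under $P_0$ the run is independent of $\theta$. Let $X_v$ count the rounds in which EN $v$ plays the item $\theta_s$ in its current context $s$.

W.h.p. each context occurs at most $3LT/S$ times at each EN. Given such a run, $X_v$ is a sum over contexts of independent terms in $[0,3LT/S]$, with total mean $T/K$. So w.h.p.

$$X_v\le\bar X:=5L^2T/\sigma\le T/2 .$$

Put $\Delta=c_1/\sqrt{\bar XL}$ for a small constant $c_1$. Let $Z_v(t)$ be the likelihood ratio of $v$'s first $t$ rewards, under $\mu$ against fair coins. It is a product of factors $1\pm2\Delta$, one for each round counted by $X_v$. By the maximal Hoeffding inequality, w.h.p. under $P_0$ every $Z_v$ stays in $[15/16,17/16]$ throughout.

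Let $\tilde Z_v$ be $Z_v$ stopped on leaving this interval. Then $Z'_v=8-7\tilde Z_v$ is a positive $P_0$-martingale with mean one. A malicious EN that knows $\theta$ can therefore fabricate rewards online with likelihood ratio $Z'_v$, and run the honest program on them.

Make each EN malicious independently with probability $1/8$. The joint law of $\theta$ and the run then has density

$$\prod_v\Big(\tfrac78Z_v(T)+\tfrac18Z'_v(T)\Big)$$

with respect to $P_0$. This density equals $1$ whenever no $Z_v$ leaves the interval. So all $X_v\le T/2$ with probability at least $0.9$ under the attack as well.

By Markov's inequality, at least half the ENs are honest with probability at least $3/4$. Hence there are fixed $\theta$ and $H$, with $|H|\ge m/2$, for which all $X_v\le T/2$ with probability at least $1/2$. The regret is then at least $\Delta T/4=\tilde\Omega(\sqrt{\sigma T})$. ∎

Call the horizon *long* if $\varepsilon$ is constant and $T\ge S^2/\min(S,K)$, or if $T\ge(SK)^6/\varepsilon^4$. For long horizons, Theorems 1–3 match on $h\le m/2$.

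*Corollary 1:* For a long horizon and known $h\le m/2$, the minimax regret, with or without privacy, is

$$\tilde\Theta\Big(\min\Big\{T,\ \sqrt{T\Big(\frac{SK}h+\min\Big\{K,\ S+\frac mh\Big\}\Big)}\Big\}\Big).$$

*Proof:* The minimum of $f_h(\rho)^2$ over $\rho\ge\sqrt\sigma$ has order $SK/h+\sigma+\phi_h$. Also $\sigma+\phi_h\asymp K/h+\min\{K,S+m/h\}$. ∎

By step (a), the rate $\sqrt{SKT/h}$ cannot be beaten for $T\ge SK$, even when the honest ENs know each other. We compare against it.

*Corollary 2:* For a long horizon with $T\ge mSK$, the least achievable value of $\max_{h\le m}R_h/\sqrt{SKT/h}$ is $\tilde\Theta(\omega)$, where

$$\omega^2=1+\frac{m}{\max(S,K)}+\frac{\sqrt m}{S}+\frac{m}{S\sqrt K}.$$

It is polylogarithmic if and only if $m=\tilde O(\min\{S^2,\max(S,K)\})$.

*Proof:* We have $\max_h\sqrt h\,\phi_h\asymp\sqrt{K(K+m)}$, attained near $h=1+m/K$. Hence, whether $h$ ranges up to $m$ or up to $m/2$,

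$$\max_h\frac{f_h(\rho)}{\sqrt{SK/h}}\asymp1+\frac{\rho\sqrt m+\sqrt{K(K+m)}/\rho}{\sqrt{SK}} .$$

Minimizing over $\rho\ge\sqrt\sigma$ gives order $\omega$. The cap $T$ in Theorem 3 does not matter, because $T/\sqrt{SKT/h}\ge\sqrt m=\Omega(\omega)$. For the last assertion, note that $\min\{S^2,\max(S,K)\}\le S\sqrt K$. ∎

*Remark 2:* Take $m=S^2\le K$ and a horizon as in Corollary 2. Up to logarithms, one polynomial-time private algorithm divides the regret of a lone learner by $\sqrt h$, for every unknown $h$ from $1$ to $m$. Without contexts, every algorithm loses a factor of about $m^{1/4}$ or more for some $h$. Personalization makes learning more expensive, but it makes other ENs cheap to audit by comparison.

## VII. Conclusion

For finitely many contexts of comparable frequency and long horizons, the curves (1) describe what collaboration with untrusted ENs can achieve on $h\le m/2$, up to logarithmic factors. Differential privacy does not change them. Three questions remain open here: the finer trade-off when almost all ENs are honest, arbitrary context frequencies, and whether polynomial time suffices when $K<m$.
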